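\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Nash Equilibria of the Tsetlin Machine --\\A Short Proof and the Hypothesis It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tsetlin Machine learns a conjunctive clause through a game with one player per literal. Granmo's main theorem states that the Nash equilibria with positive payoffs are exactly the sub-patterns of the data, with or without label noise. In this paper, we replace the original case analysis with two inequalities that characterize these equilibria for an arbitrary distribution. Both directions of the theorem then take a few lines. The uniqueness direction, however, is false as printed, as we show with three input variables. We prove it under an explicit completeness hypothesis, which without noise says that every clause meeting the defining inequalities of a sub-pattern is counted as one. For many clauses, uniqueness fails even under this hypothesis: we give a strict equilibrium that misclassifies $2.5\%$ of a noise-free XOR problem.
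\end{abstract}

\section{Introduction}

A Tsetlin Machine \cite{Granmo} gives each literal of each clause its own Tsetlin Automaton \cite{Tsetlin}, which decides whether to include that literal. The theoretical case for this design rests on a description of the equilibria of the resulting game. In this paper, we derive that description by a short argument and examine when it is true.

\subsection{The Equilibrium Theorem}

A Tsetlin Automaton holds on to an action when rewards outweigh penalties \cite{Narendra}. The equilibria of interest are therefore those in which every player has a positive expected payoff. We call them \emph{stable}.

The main theorem of \cite{Granmo} says that the stable clauses are precisely the sub-patterns of the problem. It appears there as Theorem~1 for noise-free labels and as Theorem~2 for static noise. The proof uses two twelve-row payoff tables and seven lemmas. Theorem~3 of \cite{Granmo} then extends the claim to many clauses.

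\subsection{State-of-the-art in the Analysis of Tsetlin Machines}

Later work has mainly studied convergence of the learning process. Zhang et al.\ treat the IDENTITY and NOT operators \cite{ZhangOne}, and Jiao et al.\ treat XOR \cite{JiaoXOR} as well as AND and OR \cite{JiaoAND}. More recently, Zhang et al.\ address noise and $k$-bit inputs \cite{ZhangK}, while Belaid et al.\ analyse a variant with modified feedback \cite{Belaid}. We know of no second proof of the general equilibrium theorem.

Our argument owes most to \cite{Granmo} and \cite{ZhangOne}. The payoffs below are those of \cite[Lemmas~1--2]{Granmo}, rederived without splitting the input space. That the payoffs of the two actions nearly cancel is also used in the proof of Lemma~6 there. For one input bit, the inequalities of our Lemma~\ref{lem:criterion} appear in \cite[Section~3.2]{ZhangOne}, together with the conclusion of our Lemma~\ref{lem:candidate}. Finally, frequent clauses without frequent extensions are the maximal frequent sets of data mining \cite{Mannila}.

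\subsection{The Incomplete List Problem}

Definition~1 of \cite{Granmo} requires each listed sub-pattern to have certain properties. It does not require every clause with those properties to be listed. The uniqueness proof \cite[Lemma~5]{Granmo} nevertheless presumes that an unlisted clause is too rare, too common, or fires on the wrong class. It dismisses the last case by treating two terms as approximately equal.

This step cannot be repaired, because the statement is false (Section~\ref{sec:spurious}). No proof can therefore reach the full printed statement, and ours does not. We add one hypothesis, completeness of the list, and use it only for uniqueness.

\subsection{Paper Contributions}

\begin{itemize}
\item We characterize the stable clauses of an arbitrary distribution (Lemma~\ref{lem:criterion}). Adding the condition for a literal to that for its negation replaces the approximate step (Lemma~\ref{lem:candidate}).
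\item We deduce the equilibrium theorem for complete lists, without and with noise (Theorems~\ref{thm:clean} and~\ref{thm:noise}). In the noisy case, we also correct one constant.
\item For many clauses, we prove existence and a restricted form of uniqueness when the sub-patterns form an irredundant cover (Theorem~\ref{thm:many}).
\item We give counterexamples to Theorems~1, 2 and~3 of \cite{Granmo} as printed.
\end{itemize}
The proofs use no outside results. They concern the game, and we make no claim about convergence of the learning process.

\subsection{Paper Organization}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:game} the game. The proof of the main theorem occupies Sections~\ref{sec:stability}--\ref{sec:noise}, and Section~\ref{sec:many} turns to many clauses. Section~\ref{sec:examples} contains an application and the counterexamples, before Section~\ref{sec:conclusion} concludes.

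\section{The Pattern Recognition Problem}\label{sec:problem}

\paragraph{Input and Output.} A sample $(X,y)$, with $X=(x_1,\ldots,x_o)\in\{0,1\}^o$ and $y\in\{0,1\}$, is drawn from a distribution $P$. Inputs of probability zero are ignored. Let $\mathcal X^1$ consist of the inputs with $P(y=1\mid X)\ge\frac12$, and let $\mathcal X^0$ consist of the rest. We assume that both sets have positive probability. The noise is \emph{static} if there is a $\gamma\in(\frac12,1]$ with $P(y=\omega\mid X)=\gamma$ for all $X\in\mathcal X^\omega$, $\omega\in\{0,1\}$. The noise-free case is $\gamma=1$.

\paragraph{Patterns.} The literals are the variables $x_k$ and their negations, and $\bar l=1-l$ is the negation of a literal $l$. A clause $C$ is a set of literals. We also write $C$ for the product of these literals, and for the event that the product is $1$, in which case $C$ \emph{fires}. The empty clause always fires during learning. Thus $Cl$ is the clause $C$ with $l$ added, and $C=Cl+C\bar l$ as functions. We abbreviate
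\[
P_1(C)=P(y=1,\ C),\qquad P_0(C)=P(y=0,\ C).
\]

\paragraph{Sub-Patterns.} The first definition restates \cite[Definition~1]{Granmo}.

\begin{definition}\label{def:problem}
A pattern recognition problem with parameter $s>1$ consists of $P$ and, for each $\omega\in\{0,1\}$, a list of $n/2$ clauses $Q^\omega_h$, called sub-patterns, such that:
\begin{enumerate}
\item $P(Q^\omega_h\mid\mathcal X^\omega)>1/s$.
\item $P(Q^\omega_h\,l\mid\mathcal X^\omega)<1/s$ for every literal $l\notin Q^\omega_h$.
\item Given $\mathcal X^\omega$, the probability that no $Q^\omega_h$ fires is less than $1/s$.
\item $P(y=\omega\mid Q^\omega_h)>\frac12$, and $Q^\omega_h$ fires only in $\mathcal X^\omega$.
\end{enumerate}
\end{definition}

In \cite{Granmo}, the second half of Property~4 is presented as a consequence of the first. For general clauses the first half is weaker, so we keep them apart.

The machine is run with a specificity $\sigma>1$. As in \cite{Granmo}, we take $\sigma=s$ without noise and a rescaled value $\sigma=ts$ with noise.

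\begin{definition}\label{def:complete}
A clause $C$ is a \emph{candidate} at $\sigma$ if
\[
P(C\mid y=1)>\frac1\sigma,\qquad P(Cl\mid y=1)<\frac1\sigma\ \text{ for all } l\notin C,\qquad P(y=1\mid C)>\frac12 .
\]
The list $(Q^1_h)$ is \emph{complete} at $\sigma$ if it contains every candidate.
\end{definition}

Without noise and with $\sigma=s$, these are exactly the inequalities in Properties~1, 2 and~4. Completeness then says that the sub-patterns are \emph{all} the clauses satisfying them. With noise, the same inequalities are applied to the observed labels, at the specificity actually used.

\section{The Tsetlin Machine Game}\label{sec:game}

\subsection{Type I and Type II Feedback}

Each automaton chooses \emph{Include} or \emph{Exclude} for its literal. A clause of polarity $\omega$ receives Type~I Feedback when $y=\omega$ and Type~II Feedback otherwise. Table~\ref{tab:feedback} lists the probability of a reward minus that of a penalty, according to the rules of \cite{Granmo}.

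\begin{table}[ht]
\centering
\begin{tabular}{ll|ccc}
&&$C=1,\ l=1$&$C=1,\ l=0$&$C=0$\\\hline\hline
Type I&\emph{Include}&$1-1/\sigma$&NA&$-1/\sigma$\\
&\emph{Exclude}&$1/\sigma-1$&$1/\sigma$&$1/\sigma$\\\hline
Type II&\emph{Include}&$0$&NA&$0$\\
&\emph{Exclude}&$0$&$-1$&$0$
\end{tabular}
\caption{Mean feedback to the automaton of literal $l$ in clause $C$.}\label{tab:feedback}
\end{table}

For positive polarity ($\omega=1$), the whole table is the formula
\begin{equation}\label{eq:r}
r_l(C)=\begin{cases}
y\,(C-1/\sigma),& l\in C,\\
y\,(1/\sigma-Cl)-(1-y)\,C\bar l,& l\notin C.
\end{cases}
\end{equation}
For negative polarity, replace $y$ with $1-y$.

\subsection{The Payoffs}

\begin{definition}\label{def:game}
In the \emph{single-clause game}, the automata build one positive clause $C$, and the automaton of $l$ has payoff $u_l(C)=E[r_l(C)]$. The clause is \emph{stable} if it is a Nash equilibrium and all payoffs are positive.

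In the \emph{many-clause game} with integer target $T\ge1$, let $v$ be the number of positive clauses that fire minus the number of negative clauses that fire. The predicted label is $1$ iff $v\ge0$. The automaton of $l$ in clause $C$ has payoff $E[w\,r_l(C)]$, where
\[
w=\frac{T-(2y-1)\,\mathbf{clip}(v,-T,T)}{2T}
\]
is the probability that the clause is selected for updating.
\end{definition}

The many-clause game is \cite[Definition~2]{Granmo}. The single-clause game leaves out clause selection, as \cite[Section~4.3]{Granmo} does for its Theorems~1 and~2. All equilibria are in pure actions.

\section{Theoretical Analysis}

\subsection{Expected Payoff and Stability}\label{sec:stability}

The two lemmas of this subsection need neither sub-patterns nor a noise model. Put $\theta=P(y=1)/\sigma$.

\begin{mylemma}\label{lem:criterion}
A clause $C$ is stable if and only if
\begin{equation}\label{eq:criterion}
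P_1(C)>\theta\qquad\text{and}\qquad P_1(Cl)+P_0(C\bar l)<\theta\quad\text{for all } l\notin C.
\end{equation}
\end{mylemma}

\begin{proof}
Taking expectations in \eqref{eq:r} gives
\[
u_l(C)=P_1(C)-\theta\quad(l\in C),\qquad u_l(C)=\theta-P_1(Cl)-P_0(C\bar l)\quad(l\notin C).
\]
So \eqref{eq:criterion} says that all payoffs are positive. (For the empty clause, the first inequality holds automatically because $\sigma>1$.)

A switch by the automaton of $l$ moves between two clauses $D$ and $Dl$ with $l\notin D$, and
\[
u_l(D)+u_l(Dl)=-P_0(D\bar l)\le0 .
\]
An automaton with positive payoff would thus receive a negative one by switching. Hence positive payoffs already make $C$ a Nash equilibrium.
\end{proof}

\begin{mylemma}\label{lem:candidate}
Every stable clause is a candidate at $\sigma$.
\end{mylemma}

\begin{proof}
By \eqref{eq:criterion}, $P_1(C)>\theta$ and $P_1(Cl)<\theta$ for $l\notin C$. These are the first two conditions. For $l\notin C$, \eqref{eq:criterion} also gives
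\[
P_0(C\bar l)<P_1(C)-P_1(Cl)=P_1(C\bar l),
\]
while for $l\in C$ both ends are zero. Since $P_1(C)>0$, the clause does not contain both $x_1$ and $\bar x_1$. Adding the relations for $l=x_1$ and $l=\bar x_1$ therefore yields $P_0(C)<P_1(C)$, which is the third condition.
\end{proof}

\subsection{Nash Equilibria Without Noise}

\begin{mytheorem}\label{thm:clean}
Consider a noise-free problem per Definition~\ref{def:problem} and the single-clause game with $\sigma=s$. Every sub-pattern $Q^1_h$ is stable. If the list is complete at $s$, no other clause is stable.
\end{mytheorem}

\begin{proof}
Without noise, $y=1$ is the event $X\in\mathcal X^1$. For $Q=Q^1_h$, Property~4 gives $P_0(Q\bar l)=0$, so \eqref{eq:criterion} is Properties~1 and~2. The second statement follows from Lemma~\ref{lem:candidate}.
\end{proof}

\subsection{Nash Equilibria with Static Noise}\label{sec:noise}

Write $f(C)=P(C\mid\mathcal X^1)$ and, allowing $b_2=\infty$,
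\[
b_1=\max_h\frac1{s f(Q^1_h)},\qquad b_2=\min_{h,\ l\notin Q^1_h}\frac1{s f(Q^1_h\,l)},\qquad b_3=\min_h\frac1{s f(Q^1_h)}.
\]

\begin{mytheorem}\label{thm:noise}
Consider a problem per Definition~\ref{def:problem} with static noise $\frac12<\gamma<1$ and $P(y=1)=\frac12$. Consider further the single-clause game with $\sigma=ts$, where
\begin{equation}\label{eq:range}
\frac{b_1}{\gamma}<t<\left(\frac{2\gamma-1}{b_2}+\frac{1-\gamma}{b_3}\right)^{-1}.
\end{equation}
Every sub-pattern $Q^1_h$ is stable. If the list is complete at $\sigma$, no other clause is stable.
\end{mytheorem}

\begin{proof}
Here $P(\mathcal X^1)=\frac12$, $\theta=1/(2\sigma)$, and $\sigma>b_1s\ge1$. If a clause $Q$ fires only in $\mathcal X^1$, then $2P_1(Q)=\gamma f(Q)$, $2P_1(Ql)=\gamma f(Ql)$, and $2P_0(Q\bar l)=(1-\gamma)(f(Q)-f(Ql))$. So \eqref{eq:criterion} becomes
\begin{equation}\label{eq:pure}
\gamma f(Q)>\frac1\sigma\qquad\text{and}\qquad(2\gamma-1)f(Ql)+(1-\gamma)f(Q)<\frac1\sigma\quad\text{for all } l\notin Q .
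\end{equation}
A sub-pattern has $1/b_1\le sf(Q)\le1/b_3$ and $sf(Ql)\le1/b_2$, so \eqref{eq:range} implies \eqref{eq:pure}. The second statement again follows from Lemma~\ref{lem:candidate}.
\end{proof}

This completes the proof of the main theorem.

\paragraph{Remark 1.} The range \eqref{eq:range} is that of \cite[Lemma~6]{Granmo}, except that $b_3$ is defined there as a maximum. The two agree when all positive sub-patterns are equally frequent. In general the maximum gives too wide a range (Section~\ref{sec:unequal}).

\paragraph{Remark 2.} Completeness is a sufficient condition for uniqueness. Where it fails, Lemma~\ref{lem:criterion} still decides exactly which clauses are stable.

\subsection{Coordination of Multiple Clauses}\label{sec:many}

The cancellation behind Lemma~\ref{lem:criterion} survives clause selection.

\begin{mylemma}\label{lem:many}
In the many-clause game, a configuration in which all payoffs are nonnegative is a Nash equilibrium. If all payoffs are positive, the equilibrium is strict.
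\end{mylemma}

\begin{proof}
By symmetry, consider a positive clause, and a switch between $D$ and $Dl$ with $l\notin D$. Let $w$ and $w'$ be the respective update probabilities. It suffices to show that $w\,r_l(D)+w'r_l(Dl)\le0$ on every sample.

If $D\bar l=0$, then $w=w'$ and the two terms cancel by \eqref{eq:r}. If $D\bar l=1$ and $y=0$, the sum is $-w\le0$. If $D\bar l=1$ and $y=1$, the sum is $(w-w')/\sigma$. Including $l$ then lowers $v$, so $w'\ge w$.
\end{proof}

\begin{mytheorem}\label{thm:many}
Consider a noise-free problem per Definition~\ref{def:problem} in which the sub-patterns cover all inputs, and each sub-pattern is the only one to fire on some input. Consider further the many-clause game with $\sigma=s$ and $Tn/2$ clauses of each polarity.
\begin{enumerate}
\item Using $T$ copies of each sub-pattern gives a Nash equilibrium with zero payoffs and zero classification error.
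\item Any other allocation of the clauses to sub-patterns of their own polarity gives some automaton a negative payoff.
\end{enumerate}
\end{mytheorem}

\begin{proof}
\textbf{Equal Allocation.} We have $v\ge T$ on $\mathcal X^1$ and $v\le-T$ on $\mathcal X^0$. Thus the classification is correct and $w=0$, so Lemma~\ref{lem:many} applies.

\textbf{Unequal Allocation.} This is the argument of \cite[Theorem~3]{Granmo}. In one polarity, say the positive, some $Q$ has more than $T$ copies and some $Q'$ has fewer. Then $w=0$ wherever $Q$ fires, while $w>0$ on an input where only $Q'$ fires. Hence $E[wyQ]=0<E[wy]$. By Property~4, $Q$ contains a literal. Its automaton in any copy of $Q$ has payoff $-E[wy]/s<0$.
\end{proof}

\paragraph{Remark 3.} Theorem~3 of \cite{Granmo} asserts uniqueness among \emph{all} configurations, by applying the single-clause theorem to each clause. However, each clause sees $P$ reweighted by $w$, and reweighting changes which clauses are frequent. Section~\ref{sec:manyexample} shows that the assertion is false.

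\section{Examples and Counterexamples}\label{sec:examples}

In all four examples, $\mathcal X^1=\{x_1\ne x_2\}$, the classes have equal probability, and every input has positive probability. The \emph{XOR terms} are
\[
Q^1_1=x_1\bar x_2,\qquad Q^1_2=\bar x_1x_2,\qquad Q^0_1=x_1x_2,\qquad Q^0_2=\bar x_1\bar x_2 .
\]

\subsection{Noisy XOR with Non-informative Features}\label{sec:xor}

Let the inputs be $o\ge3$ independent fair bits. The XOR terms are sub-patterns for $2<s<4$, and \eqref{eq:range} reads $2/\gamma<\sigma<4$.

The list is complete for every $\sigma<4$. Indeed, a clause that can fire and leaves $x_1$ or $x_2$ free has $P(y=1\mid C)=\frac12$. A candidate must therefore contain $Q^1_1$ or $Q^1_2$, and any further literal gives $P(C\mid y=1)\le\frac14<1/\sigma$.

So the two positive XOR terms are the only stable clauses throughout this range, however many irrelevant bits there are. For $40\%$ noise the range is $10/3<\sigma<4$. It contains the value $3.9$ selected experimentally, for a many-clause machine, in \cite[Section~5]{Granmo}.

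\subsection{XOR with a Weakly Informative Feature}\label{sec:spurious}

Let $o=3$, let $x_1,x_2$ be independent fair bits, and let there be no noise. Given $(x_1,x_2)$, set $x_3=1$ with probability $\frac12$ if $x_1\ne x_2$, and with probability $\frac14$ otherwise. Take $s=\frac52$.

Within its class, each XOR term has frequency $\frac12>\frac25$, and its extensions have frequency at most $\frac38<\frac25$. The terms partition the inputs, so Definition~\ref{def:problem} holds. Moreover, no other clause satisfies Properties~1, 2 and both halves of~4.

Now take $C=x_3$. We have $\theta=\frac15$ and $P_1(C)=\frac14>\theta$. Further,
\[
P_1(Cl)+P_0(C\bar l)=\begin{cases}\frac18+\frac1{16}=\frac3{16},& l\in\{x_1,\bar x_1,x_2,\bar x_2\},\\[2pt] 0+\frac18,& l=\bar x_3,\end{cases}
\]
and both values are below $\theta$. By Lemma~\ref{lem:criterion}, $x_3$ is stable. It fires in $\mathcal X^0$, so no list of positive sub-patterns can contain it. As a predictor of $y$, it has accuracy $\frac58$, against $\frac34$ for either positive XOR term. This refutes Theorem~1 of \cite{Granmo} as printed.

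The same example refutes Theorem~2 there. With $\gamma=0.9$, the range \eqref{eq:range} is $\frac89<t<\frac85$. At $t=1$ we still have $\theta=\frac15$. Now $P_1(C)=0.2375$, and the two displayed values become $\frac3{16}$ and $0.1375$. So $x_3$ remains stable.

\subsection{XOR with Unequal Sub-Patterns}\label{sec:unequal}

Let $x_1,x_2,x_3$ be independent, with $P(x_1=1)=0.6$ and the other two bits fair. Let $\gamma=0.9$. Then $f(Q^1_1)=0.6$ and $f(Q^1_2)=0.4$. By \eqref{eq:pure}, a positive XOR term $Q$ is stable iff
\[
0.5\,f(Q)<1/\sigma<0.9\,f(Q).
\]

\textbf{The Constant $b_3$.} For $s=3$, all four XOR terms are sub-patterns. Defining $b_3$ as a maximum would allow $0.28<1/\sigma<0.36$. However, $Q^1_1$ is not stable at $1/\sigma=0.29$.

\textbf{The Level of Completeness.} For $s=2$, the clauses $Q^1_1$ and $Q^0_1$ form a valid list, and no other clause satisfies Properties~1 and~2. The range \eqref{eq:range} is $0.3<1/\sigma<0.54$. At $\sigma=3$, the unlisted clause $Q^1_2$ is stable too. This is why Theorem~\ref{thm:noise} asks for completeness at $\sigma$, rather than for an exhaustive list in Definition~\ref{def:problem}.

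\subsection{A Suboptimal Equilibrium with Many Clauses}\label{sec:manyexample}

Let $x_1,x_2$ be independent fair bits, and let there be no noise. Independently of them, let $x_3,x_4$ be fair bits that agree with probability $0.9$. Take $\sigma=s=3.9$ and $T=5$. The XOR terms are sub-patterns and satisfy the assumptions of Theorem~\ref{thm:many}. The argument of Section~\ref{sec:xor} shows that the list is complete, in both polarities.

Assign the ten clauses of each polarity $\omega$ as follows:
\[
\text{four copies of } Q^\omega_1,\qquad\text{three copies of } Q^\omega_2x_3x_4,\qquad\text{three copies of } Q^\omega_2\bar x_3\bar x_4 .
\]
By symmetry, it suffices to compute the payoffs for $\omega=1$. Table~\ref{tab:weights} divides $\mathcal X^1$ into four regions.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|c|c}
\textbf{Region}&\textbf{Probability}&$v$&$w$&$400\cdot w\cdot{}$\textbf{Probability}\\\hline
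$Q^1_1$&$1/4$&$4$&$0.1$&$10$\\
$Q^1_2x_3x_4$&$9/80$&$3$&$0.2$&$9$\\
$Q^1_2\bar x_3\bar x_4$&$9/80$&$3$&$0.2$&$9$\\
$Q^1_2$ with $x_3\ne x_4$&$1/40$&$0$&$0.5$&$5$
\end{tabular}
\caption{The positive class, reweighted by the update probability.}\label{tab:weights}
\end{table}

No clause fires in the wrong class, so the Type~II term of \eqref{eq:r} vanishes. In units of $1/400$, we have $E[wy]/s=33/3.9$, which lies strictly between $8$ and $9$. Each clause $C$ has $E[wyC]\ge9$, so every \emph{Include} payoff is positive. Each extension has $E[wyCl]\le5$, since an added literal halves or empties the first region and empties the second and third. So every \emph{Exclude} payoff is positive as well.

By Lemma~\ref{lem:many}, this configuration is a strict Nash equilibrium. Yet no clause fires on $Q^0_2$ when $x_3\ne x_4$, and the machine outputs $1$ there. Its error is $1/40$, whereas the equilibrium of Theorem~\ref{thm:many} makes no error. This refutes Theorem~3 of \cite{Granmo}, and shows that the game can have stable configurations of suboptimal accuracy.

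\section{Conclusion and Further Work}\label{sec:conclusion}

The stable clauses of the single-clause game are exactly the solutions of \eqref{eq:criterion}. Sub-patterns satisfy these inequalities, and every solution is frequent, maximal, and correct on a majority of the samples where it fires. For a complete list of sub-patterns, this is Granmo's equilibrium theorem. Without completeness its uniqueness claim is false, and with many clauses it is false even for a complete list.

Two questions remain. The first is which conditions on $P$, $s$ and $T$ exclude suboptimal equilibria of the many-clause game. The second is how often learning from the usual initial state reaches such an equilibrium, and how long automata with finitely many states stay there.

\begin{thebibliography}{9}

\bibitem{Granmo} O.-C. Granmo, ``The Tsetlin Machine -- A game theoretic bandit driven approach to optimal pattern recognition with propositional logic,'' arXiv:1804.01508, 2018. Numbering refers to the revised version with Lemmas~1--7 and Theorems~1--4.

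\bibitem{Tsetlin} M. L. Tsetlin, ``On behaviour of finite automata in random medium,'' \emph{Avtomatika i Telemekhanika}, vol.~22, no.~10, pp.~1345--1354, 1961.

\bibitem{Narendra} K. S. Narendra and M. A. L. Thathachar, \emph{Learning Automata: An Introduction}. Prentice-Hall, 1989.

\bibitem{ZhangOne} X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin, ``On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators,'' arXiv:2007.14268, 2020.

\bibitem{JiaoXOR} L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna, ``On the convergence of Tsetlin Machines for the XOR operator,'' arXiv:2101.02547, 2021.

\bibitem{JiaoAND} L. Jiao, X. Zhang, and O.-C. Granmo, ``On the convergence of Tsetlin Machines for the AND and the OR operators,'' arXiv:2109.09488, 2021.

\bibitem{ZhangK} X. Zhang, L. Jiao, and O.-C. Granmo, ``Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: From 2 bits to $k$ bits,'' in \emph{International Conference on Learning Representations}, 2026.

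\bibitem{Belaid} M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi, ``Generalized convergence analysis of Tsetlin automaton based algorithms: A probabilistic approach to concept learning,'' in \emph{Proceedings of the 39th AAAI Conference on Artificial Intelligence}, 2025, pp.~15524--15531.

\bibitem{Mannila} H. Mannila and H. Toivonen, ``Levelwise search and borders of theories in knowledge discovery,'' \emph{Data Mining and Knowledge Discovery}, vol.~1, no.~3, pp.~241--258, 1997.

\end{thebibliography}

\end{document}
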